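\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{Prop}[theorem]{Proposition}
\newtheorem{Cor}[theorem]{Corollary}

\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\obl}{\mathrm{obl}}
\newcommand{\ad}{\mathrm{ad}}

\title{The Price of an Adaptive Adversary in Bandit Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax regret of bandit linear optimization can be polynomially smaller against an oblivious adversary than against an adaptive one, even when the comparator is fixed in advance. On a group-norm ball in $n$ dimensions, a new algorithm has regret $\tO(n^{2/3}\sqrt T)$ on every fixed reward sequence, while an adaptive adversary forces $\widetilde\Omega(n^{5/6}\sqrt T)$ once $T\ge n^{5/3}$. A matching converse holds on every convex body: up to logarithms, the regret against adaptive adversaries is at most the geometric mean of $n\sqrt T$ and the regret against i.i.d.\ rewards. Adaptivity multiplies the number of rounds needed to reach a given small average regret by at most $\tO(\sqrt n)$, and this factor is also attained.
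\end{abstract}

\section{Introduction.}

This paper asks whether a player with bandit feedback can profit from knowing that the rewards were fixed before the game. We show that she can, by a polynomial factor in the dimension, and we bound that profit on every convex set.

The question concerns the reach of the interior-point approach to online learning. Hazan and Megiddo \cite{HM} use a self-concordant barrier to fit each update to the geometry of the decision set. They follow Abernethy, Hazan and Rakhlin \cite{AHR}, who brought barriers to the subject in order to handle bandit feedback. With full information, fitting the regularizer to the geometry is enough: some form of mirror descent is always nearly optimal \cite{SST}, whether or not the adversary reacts to the player. With bandit feedback, the standard regret proofs for these methods also remain valid against an adversary who reacts. Our separation shows that no such proof, with any barrier, sampling scheme or estimator, gives the optimal regret against fixed sequences on every convex set.

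The new algorithm uses the fact that the length of a fixed vector can be estimated far more accurately than the vector itself. It measures how much each part of the decision set could have earned, without learning how to earn it, and then learns only in a few parts at a time.

\subsection{Formal problem statement}

\subsection*{Bandit linear optimization.}
Let $\K\subset\reals^n$ be a convex body. In round $t=1,\ldots,T$ the adversary chooses an affine reward $f_t(x)=c_t+\ip{g_t}{x}$ with $|f_t|\le1$ on $\K$. Simultaneously the player chooses $x_t\in\K$, and she observes only $f_t(x_t)$. This is the usual linear model on the action set $\K\times\{1\}$. The regret (often called pseudo-regret) is
\[
\max_{x\in\K}\ \E\sum_{t=1}^T\big[f_t(x)-f_t(x_t)\big].
\]

\subsection*{Three adversaries.}
An \emph{i.i.d.}\ adversary draws the $f_t$ independently from one unknown distribution. An \emph{oblivious} adversary fixes an arbitrary sequence in advance. An \emph{adaptive} adversary may choose $f_t$ at random after seeing $x_1,\ldots,x_{t-1}$. The corresponding minimax regrets satisfy
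\[
R_T^{\iid}(\K)\le R_T^{\obl}(\K)\le R_T^{\ad}(\K).
\]
For each adversary, $T_\epsilon(\K)$ denotes the least $T$ with $R_T(\K)\le\epsilon T$.

\subsection{Previous work}

\subsection*{Regularization and minimax rates.}
In the worst case over $\K$, all three regrets are $\widetilde\Theta(n\sqrt T)$ for large $T$ \cite{DHK,BCK}, a rate attained with the entropic barrier \cite{BE}. Better rates are known on particular sets \cite{BCK,BCL}. The general upper bounds of \cite{LG,FRSS} do not exploit obliviousness. The upper and lower bounds of \cite{FRSS} differ through the logarithm of the number of actions, which here can be of order $n$. Hanneke and Wang \cite{HW} characterize when sublinear regret is possible for general classes of noisy rewards. We know of no published action set on which $R_T^{\ad}$ exceeds $R_T^{\obl}$ by a polynomial factor.

\subsection*{Estimating a value without learning.}
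Kong and Valiant \cite{KoV} showed that the value of the best linear predictor can be estimated before it can be learned. The closest work is that of Maiti, Xu and Jamieson \cite{MXJ}, who use norm estimation and a union of balls to separate adaptive from non-adaptive \emph{sampling} in stochastic best-arm identification. Both works concern i.i.d.\ data and do not charge for exploration. In streaming, adaptive inputs are known to defeat linear sketches of the norm \cite{HaW}.

\subsection{The new contribution compared to previous work}

Our example is the group-norm ball in dimension $n=km$,
\[
\B_{k,m}=\Big\{(x^1,\ldots,x^k)\in(\reals^m)^k:\ \sum_i|x^i|\le1\Big\}.
\]
Up to logarithmic factors we prove the following.
\begin{enumerate}
\item For $k\le\sqrt m$ and $T\ge km^2$, the regret on $\B_{k,m}$ is $m\sqrt T$ against i.i.d.\ and oblivious adversaries, and $m\sqrt{kT}$ against adaptive ones. For $k=\sqrt m$ these rates are $n^{2/3}\sqrt T$ and $n^{5/6}\sqrt T$.
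\item On every convex body, $(R_T^{\ad})^2\le n\sqrt T\cdot R_T^{\iid}$. The bodies in item 1 attain equality.
\item Over all bodies and small $\epsilon$, the largest value of $T_\epsilon^{\ad}/T_\epsilon^{\obl}$ is $\sqrt n$. The same holds for $T_\epsilon^{\ad}/T_\epsilon^{\iid}$.
\end{enumerate}
Section \ref{sec:alg} gives the algorithm, Section \ref{sec:lower} the adaptive adversary, and Section \ref{sec:general} the bound for all bodies.

\section{Preliminaries.}

The Euclidean norm is $|\cdot|$, and $L=\ln(3nT)$. The notation $O(\cdot)$ hides absolute constants, and a tilde hides a fixed power of $L$. ``With high probability'' means with failure probability at most $e^{-cL}$, where $c$ can be made any constant by enlarging the other constants. This permits union bounds over polynomially many events.

\subsection*{Known facts.}

\begin{Prop}[\cite{BCK}]\label{p:bck}
For every compact action set in $\reals^d$, with linear rewards bounded by $1$ in absolute value, some bandit algorithm has regret $O(d\sqrt{T\ln(3dT)})$ against every adversary.
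\end{Prop}
Padding with zero rewards gives the same bound on every fixed shorter horizon.

\begin{Prop}[\cite{KW}]\label{p:kw}
There is a distribution $\pi_0$ on the extreme points of $\K$, with mean $\mu_0$ and invertible covariance $\Sigma_0$, such that $(x-\mu_0)^\top\Sigma_0^{-1}(x-\mu_0)\le n$ for all $x\in\K$.
\end{Prop}

We use Freedman's inequality \cite{Fr} in the following form. A martingale starting at $0$, with increments bounded by $b$ and total conditional variance at most $v$, stays within $O(L(\sqrt v+b))$ at all times with high probability.

\subsection*{Gaussian rewards.}
Let $\sigma=c_0/\sqrt L$ for a small absolute constant $c_0$.

\begin{Prop}\label{p:gauss}
Suppose an adversary draws $X\in\K$ in advance and uses $f_t=\sigma(\xi_t+\ell_t)$. Here the $\xi_t$ are fresh standard normal variables, and the $\ell_t$ are random affine functions with $\Pr(\max_\K|\ell_t|>3+u)\le2e^{-u^2/2}$ for all $u\ge0$, against every player. If every player has expected regret at least $B$ with respect to $X$, then $R_T^{\ad}\ge B/2$. If all $\ell_t$ equal one function drawn in advance, then $R_T^{\iid}\ge B/2$.
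\end{Prop}
\begin{proof}
Replace by $0$ every $f_t$ that leaves $[-1,1]$. For small $c_0$, a replacement occurs with probability at most $(4T)^{-2}$, and the realized regret in either game has second moment at most $4T^2$. By Cauchy--Schwarz, the expected regret changes by at most $1$. Conditioning on the initial draw gives $R_T\ge B-1$.

Also $R_T^{\iid}\ge1$. Indeed, take $f$ with range $[-1,1]$ and use $f$ throughout or $-f$ throughout, with equal probability. The first round contributes regret $1$, and no round contributes negative regret. The two bounds give $R_T\ge B/2$.
\end{proof}

\section{Algorithm and regret bounds}\label{sec:alg}

\subsection{The algorithm and its performance.}

In this section $\K=\B_{k,m}$ and the rewards are fixed in advance. \emph{Group} $i$ is the unit ball of the $i$th block, and a second subscript $i$ on a gradient denotes that block. Put
\[
C_t=\sum_{s\le t}c_s,\qquad G_{t,i}=\sum_{s\le t}g_{s,i},\qquad u_{t,i}=G_{t,i}/|G_{t,i}|,\qquad V=\max_i|G_{T,i}|.
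\]
The direction of the zero vector is any fixed unit vector. The best fixed point earns $C_T+V$.

The algorithm has two parts. A \emph{monitor} computes \emph{hints} $h_{t,i}$, which estimate $C_t+|G_{t,i}|$. It also generates \emph{fallback} points $b_t$ with moderate regret on every sub-interval (Section \ref{sec:fall}). We regard ``play $b_t$'' as an additional group $0$ with a single action. A \emph{pool} algorithm uses the hints to decide in which groups to learn (Section \ref{sec:pool}).

For large constants $A_0,A_1$, set
\[
\rho=A_0L\sqrt{km^{3/2}T},\qquad\Lambda=\sqrt m\,\rho,\qquad\gamma=\frac1{8\sqrt m},\qquad r_j=2^j\rho,\qquad p_j=\frac{2^{-j}}8 .
\]
We assume $\rho\le T$, since otherwise regret $O(\rho)$ is trivial. Phase $j=0,1,\ldots$ consists of the rounds $t_j<t\le t_{j+1}$. It is \emph{late} if $r_j\ge100\Lambda$, and \emph{early} otherwise.

Each group has a \emph{probe point} $z_{t,i}$. We set $z_{t,0}=b_t$. For $i\ge1$ the probe point is $0$ in early phases and the estimated direction $\hat u_{t_j,i}$ in a late phase $j$. Once group $i$ has been \emph{retired}, its probe point is $b_t$.

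\begin{algorithm}[H]
\caption{Monitor and pool}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,\ldots,T$, in the current phase $j$}
\STATE Draw $b_t$ and obtain a proposal $a_t$ from the pool. Set $\chi_t=0$ and $\hat g^1_t=\hat g^2_t=0$.
\STATE Perform exactly one of the following:
\STATE \quad with probability $1/2$, play $a_t$ and set $\chi_t=1$;
\STATE \quad with probability $p_j$ for each $\nu\in\{1,2\}$, play a uniform $x_t\in\{\pm e_1,\ldots,\pm e_n\}$ and set $\hat g_t^\nu=(n/p_j)f_t(x_t)x_t$;
\STATE \quad with probability $\gamma$ for $i=0$, and $\gamma/k$ for each $i\ge1$, probe group $i$ by playing $z_{t,i}$;
\STATE \quad with the remaining probability, play $a_t$.
\STATE If the phase is late, permanently retire each group $i\ge1$ that fails one of (T1)--(T3).
\STATE Give the pool the reward $2\chi_tf_t(a_t)$ and the hints $h_{t,i}$.
\STATE If $r_j<T$ and $\max\{\max_iN_{t,i},\sum_{s\le t}\ip{\hat g_s}{b_s}\}\ge2r_j$, begin a new phase and restart the pool.
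\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $\hat g_t=(\hat g^1_t+\hat g^2_t)/2$ and $\hat G^\nu_t=\sum_{s\le t}\hat g^\nu_s$, and $\hat u_{t,i}$ is the direction of $\hat G^1_{t,i}+\hat G^2_{t,i}$. The norm estimate in phase $j$ is
\[
N_{t,i}=\max\big\{\ip{\hat G^1_{t,i}}{\hat G^2_{t,i}},\ r_j^2/16\big\}^{1/2}.
\]
Let $\hat P_{t,i}$ be the total reward of the probes of group $i$ so far, divided by the probability of such a probe. The hints are
\[
h_{t,0}=\hat P_{t,0},\qquad
h_{t,i}=\begin{cases}N_{t,i}+\hat P_{t,i}-\sum_{s\le t}\ip{\hat g_s}{z_{s,i}}&\text{if $i\ge1$ is not retired},\\
h_{t-1,i}-1&\text{if $i$ is retired}.\end{cases}
\]
At time $t_j$, the hints of the groups not retired are recomputed with the new $r_j$, and the new pool starts from the resulting hints. The three tests are:
\begin{itemize}
\item[(T1)] $N_{t,i}\ge3r_j/4$;
\item[(T2)] $|\hat u_{t,i}-\hat u_{t_{j'},i}|\le6\sqrt{\Lambda/r_{j'}}$ for every late phase $j'\le j$;
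\item[(T3)] $\hat P_{t,i}\ge\hat P_{t,0}-A_1L\Lambda$.
\end{itemize}
There are $O(L)$ phases, and $r_j\le2T$ throughout.

\begin{theorem}\label{t:obl}
On $\B_{k,m}$, Algorithm \ref{alg:main} has regret $\tO\big((m+k^{1/2}m^{3/4})\sqrt T\big)$ against every oblivious adversary. The same pool with a simpler monitor has regret $\tO\big(m\sqrt T+(km)^{1/5}T^{4/5}\big)$.
\end{theorem}

The rest of the section proves this theorem.

\subsection{A bound for the pool.}\label{sec:pool}

The best group may change very often, and each change forces the player to learn again. The next proposition shows that the changes also create enough profit to pay for this learning. The exponential perturbations come from \cite{KV}, and the estimate of the pool size is as in \cite{MPX}. Small pools of experts were used to save memory in \cite{PZ}.

\begin{Prop}\label{p:pool}
Fix $\tau\le T$ and rewards $\phi_1,\ldots,\phi_\tau$ that are affine on each group, with $|\phi_t|\le2$. Fix hints $h_{t,i}$, revealed after round $t$. Suppose that for a known $\beta$, all $i$ and all $0\le s<t\le\tau$,
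\begin{equation}\label{e:hints}
|h_{t,i}-h_{t-1,i}|\le\beta,\qquad
h_{t,i}-h_{s,i}\le\beta+\max_{x\in\text{group }i}\ \sum_{s<l\le t}\phi_l(x).
\end{equation}
There is a bandit algorithm that does not know $\tau$, uses only the differences $h_{t,i}-h_{t,i'}$, and has expected total reward at least
\[
\max_ih_{\tau,i}-\max_ih_{0,i}-\tO(\beta+m\sqrt T).
\]
\end{Prop}
\begin{proof}
Let $\theta\ge4\beta$, and let the $Z_i$ be independent exponential variables of mean $\theta$. Put
\[
\Phi_t=\max_i(h_{t,i}+Z_i),\qquad Y_{t,i}=h_{t,i}+Z_i-\Phi_t\le0 .
\]
In one round $Y_{t,i}$ moves by at most $\theta/2$. Each group has two switches.
\begin{itemize}
\item Switch A turns on when $Y_{t,i}\ge-2\theta$ and off when $Y_{t,i}<-3\theta$.
\item Switch B turns on when $Y_{t,i}\ge-\theta$ and off when $Y_{t,i}<-2\theta$.
\end{itemize}
At time $0$ a switch is on exactly when its condition for turning on holds. The \emph{pool} is the set of groups whose switch A is on. The times at which any switch flips cut the rounds into \emph{periods}. In each period, run a fresh copy of the algorithm of Proposition \ref{p:bck} on the union of the groups in the pool.

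\emph{The pool is small.} Fix $t$. Condition on the $(l+1)$st largest value of $h_{t,i}+Z_i$ and on which $l$ groups lie above it. By memorylessness, each of these exceeds it by more than $3\theta$ with probability at least $e^{-3}$, independently. So more than $l$ groups have $Y_{t,i}\ge-3\theta$ with probability at most $(1-e^{-3})^l$. For some $D=O(L)$, with high probability there are at most $D$ such groups at every time. We work on this event and condition on $Z$.

Each period is then a linear bandit problem of dimension at most $D(m+1)$. By \eqref{e:hints}, the expected reward in a period $(s,t]$ is at least
\begin{equation}\label{e:period}
\Phi_t-\Phi_s+\max_{i\in\text{pool}}(Y_{t,i}-Y_{s,i})-\beta',\qquad\beta'=\beta+O(Dm\sqrt{TL}).
\end{equation}

\emph{The number of periods.} Let $U_A$ count the passages of $Y_{\cdot,i}$ from below $-3\theta$ to at least $-2\theta$, summed over $i$. Define $U_B$ likewise for the levels $-2\theta$ and $-\theta$. Whenever a switch turns on, it completes a passage of its type. The only possible exception is the first occasion for a group with $Y_{0,i}\ge-3\theta$. Since turning on and turning off alternate, there are at most $2U_A+2U_B+7D$ periods.

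\emph{The profit.} The leader at time $t$ has $Y_{t-1,i}\ge-\theta/2$, so it belongs to the pool of the period $(s,t]$. The maximum in \eqref{e:period} is therefore nonnegative, and hence at least $D^{-1}\sum_{i\in\text{pool}}(Y_{t,i}-Y_{s,i})_+$.

Consider a passage counted in $U_B$, completed by group $i$ at time $t$. Let $s$ be the last earlier time at which its switch B turned off or its switch A turned on. Such a time exists for all but at most $D$ passages. The interval $(s,t]$ is a union of periods with $i$ in the pool, and $Y_{t,i}-Y_{s,i}\ge\theta/2$. For a given group these intervals are disjoint. Summing \eqref{e:period}, the total reward is at least
\[
\Phi_\tau-\Phi_0+\frac\theta{2D}(U_B-D)-\beta'(2U_A+2U_B+7D).
\]

\emph{Averaging.} At negative levels, $Y_{t,i}$ agrees with $h_{t,i}+Z_i-\max_{l\ne i}(h_{t,l}+Z_l)$. Adding $\theta$ to $Z_i$ thus turns the passages of type A of group $i$ into passages of type B. Memorylessness gives $\E U_A\le e\,\E U_B$. Take $\theta=16D\beta'$. Since $8>2+2e$, the terms involving $U_A$ and $U_B$ have a nonnegative expected sum. Also $\E\max_iZ_i=O(\theta L)$. On the excluded event, the displayed bound is wrong by at most $O(\theta kT)$, which contributes $O(\theta)$ in expectation. The total loss is $O(\theta L)$.
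\end{proof}

\subsection{A bound on every sub-interval.}\label{sec:fall}

The fallback is a standard combination of fixed share \cite{HeW} with optimistic estimates \cite{BDH}. For an interval $J$ of rounds, a subscript $J$ denotes a sum over $J$. Put $P_{t,i}=\sum_{s\le t}\ip{g_s}{z_{s,i}}$.

\begin{Prop}\label{p:fall}
Using only the probes of group $0$, one can generate $b_t\in\K$ so that, with high probability, $|G_{J,i}|\le P_{J,0}+\Lambda$ for every interval $J$ and every $i\ge1$.
\end{Prop}
\begin{proof}
Put $d=n+1$, $\eta=\sqrt{mL\gamma/(dT)}$ and $\alpha=2\eta d/\gamma$. If $\alpha>1/2$, then $\Lambda\ge T$ and $b_t=0$ suffices. Otherwise, let $\mathcal N$ be a $(1/T)$-net of the union of the groups, with $\ln|\mathcal N|=O(mL)$, and let $w_1$ be uniform on $\mathcal N$.

Draw $b_t$ from $w_t$ with probability $1-\alpha$, and otherwise uniformly from $\{\pm e_l\}$. Write $\bar x=(1,x)$ and $Q_t=\E_t\bar b_t\bar b_t^\top$, where $\E_t$ conditions on the earlier rounds. Define
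\[
v_t(x)=\bar x^\top Q_t^{-1}\bar x/\gamma,\qquad
\hat f_t(x)=\mathbf 1\{\text{group $0$ is probed}\}\,f_t(b_t)\,\bar x^\top Q_t^{-1}\bar b_t/\gamma,\qquad
\tilde f_t=\hat f_t+\eta v_t .
\]
Update $w_{t+1}=(1-1/T)w_te^{\eta\tilde f_t}/M_t+1/(T|\mathcal N|)$, where $M_t=\sum_xw_t(x)e^{\eta\tilde f_t(x)}$. For every $J$ and $x\in\mathcal N$, this update gives
\[
\eta\sum_J\tilde f_t(x)\le\sum_J\ln M_t+\ln(4T|\mathcal N|).
\]
The estimate $\hat f_t$ is unbiased, with $\E_t\hat f_t^2\le v_t$. Both $|\hat f_t|$ and $v_t$ are at most $1/(2\eta)$, and $\ip{w_t}{v_t}\le2d/\gamma$. From $e^y\le1+y+y^2$ for $|y|\le1$ we get
\[
\E_te^{\eta(f_t(x)-\tilde f_t(x))}\le1,\qquad
\E_tM_t\le\exp\big(\eta\ip{w_t}{f_t}+8\eta^2d/\gamma\big).
\]
Apply Markov's inequality to the products over $J$, with a union bound over $J$ and $x$. Then use Azuma's inequality to replace $\ip{w_t}{f_t}$ by $f_t(b_t)$. The regret on every interval is
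\[
O\big(mL/\eta+\eta dT/\gamma+\alpha T+\sqrt{TL}\big)=O\big(\sqrt{km^{5/2}TL}\big),
\]
which is at most $\Lambda$ for large $A_0$.
\end{proof}

\subsection{Validity of the hints.}

\begin{Prop}\label{p:valid}
With high probability, the following hold.
\begin{enumerate}
\item[(a)] For all $t$ and $i\ge0$, $\hat P_{t,i}=C_t+P_{t,i}+O(\rho)$.
\item[(b)] Throughout phase $j$, the numbers $P_{t,0}$ and $|G_{t,i}|$ are at most $3r_j$. For $j\ge1$, one of them is at least $0.98r_j$ at time $t_j$.
\item[(c)] For $t_j\le t\le t_{j+1}$ and every group $i\ge1$ not yet retired, the hint of phase $j$ satisfies
\[
h_{t,i}=C_t+\max\{|G_{t,i}|,r_j/4\}+O(L\rho).
\]
\item[(d)] $\max_{i\ge0}h_{T,i}\ge C_T+V-O(L\rho)$.
\end{enumerate}
\end{Prop}
\begin{proof}
Part (a) is Freedman's inequality, since $k/\gamma=O(T)$.

\emph{Concentration.} Put $\Delta^\nu_s=\hat g^\nu_s-g_s$ and $W^\nu_t=\sum_{s\le t}\Delta^\nu_s$. Without a superscript, $\Delta$ and $W$ denote averages over $\nu$. With $\delta=1/100$, let
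\[
\varsigma_j=\delta m^{-1/4}\sqrt{r_j\rho}=\delta\rho\sqrt{r_j/\Lambda}\le\delta r_j .
\]
Let $v_s$ be vectors of norm at most $1$ that are determined before line 3 of round $s$ and vanish after phase $j$. The martingale $\sum_s\ip{\Delta^\nu_s}{v_s}$ has total conditional variance at most $nT/p_j\le T^2$. Its increments are at most $2n/p_j\le2\sqrt{nT/p_j}$. For large $A_0$, with high probability,
\begin{equation}\label{e:conc}
\Big|\sum_{s\le t}\ip{\Delta^\nu_s}{v_s}\Big|\le\varsigma_j\qquad\text{for all }t.
\end{equation}
We apply this to polynomially many sequences $(v_s)$. Because the adversary is oblivious, the direction $u_{t,i}$ is deterministic and may be used in $v_s$ even when $s<t$.

Fix $i$ and $t\le t_{j+1}$, and drop these two subscripts. Taking coordinate vectors, and then $u$, in \eqref{e:conc} gives
\[
|W^\nu|\le\sqrt m\,\varsigma_j=\delta\sqrt{r_j\Lambda},\qquad|\ip Wu|\le\varsigma_j .
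\]
The vectors $\hat g^1_s$ and $\hat g^2_s$ are never both nonzero. Hence, in block $i$,
\[
\ip{W^1}{W^2}=\sum_{s\le t}\Big(\ip{\Delta^1_s}{W^2_{s-1}-g_s}+\ip{\Delta^2_s}{W^1_{s-1}-g_s}-|g_s|^2\Big).
\]
Apply \eqref{e:conc} to the vectors $(W^\nu_{s-1}-g_s)/(2\sqrt m\varsigma_j)$, replaced by $0$ if their norm exceeds $1$. Since $T\le\varsigma_j^2$, this gives $|\ip{W^1}{W^2}|\le5\sqrt m\varsigma_j^2=5\delta^2r_j\rho$. Thus $\ip{\hat G^1}{\hat G^2}$ is within $6\delta^2r_j\rho$ of $(|G|+\ip Wu)^2$. The map $y\mapsto\max\{y,r_j^2/16\}^{1/2}$ is $(2/r_j)$-Lipschitz, so
\begin{equation}\label{e:norm}
\big|N-\max\{|G|+\ip Wu,\ r_j/4\}\big|\le\rho/100 .
\end{equation}
Also, since $|\hat u-u|\le2|W|/|G|$,
\begin{equation}\label{e:dir}
|G|\ge0.7r_j\quad\Longrightarrow\quad|\hat u-u|\le0.03\sqrt{\Lambda/r_j}.
\end{equation}

\emph{Proof of (b).} Use \eqref{e:norm}, and \eqref{e:conc} with $v_s=b_s$. The statistic in line 10 is then within $0.02r_j$ of $\max\{r_j/4,P_{t,0},\max_i|G_{t,i}|\}$. The true quantities move by at most $1$ per round and never exceed $T$. Part (b) follows by induction on $t$.

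\emph{Proof of (c).} By (a) and \eqref{e:norm},
\[
h=C_t+\max\{|G|+\ip Wu,\ r_j/4\}-\sum_{s\le t}\ip{\Delta_s}{z_{s,i}}+O(\rho).
\]
If no round up to $t$ is in a late phase, then all $z_{s,i}$ vanish and $\ip Wu=O(\rho)$, which proves the claim. Otherwise the group passed the tests in round $t$. By (T1), both $|G|$ and $|G|+\ip Wu$ exceed $r_j/4$, including when $t=t_j$. Therefore
\[
h=C_t+|G|+\sum_{s\le t}\ip{\Delta_s}{u-z_{s,i}}+O(\rho).
\]
Split the sum by phases and apply \eqref{e:conc} to the direction of $u-z_{s,i}$. An early phase $j'$ contributes at most $\varsigma_{j'}=O(\rho)$. In a late phase $j'$, (T2) and \eqref{e:dir} give $|u-z_{s,i}|\le7\sqrt{\Lambda/r_{j'}}$, so the contribution is at most $7\delta\rho$. There are $O(L)$ phases.

\emph{Proof of (d).} If $P_{T,0}\ge V$, group $0$ gives the claim. Otherwise, let $i$ be a group with $|G_{T,i}|=V$. By (c), it suffices to show that $i$ is never retired. Put $u^*=u_{T,i}$ and $F_J=\ip{G_{J,i}}{u^*}$. Apply Proposition \ref{p:fall} to the two intervals that make up the complement of $J$, and then to $J$. This gives
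\begin{equation}\label{e:calm}
F_J\ge P_{J,0}-2\Lambda\ge\max_l|G_{J,l}|-3\Lambda\qquad\text{for every interval }J.
\end{equation}
Let $j$ be late and $t_j\le t\le t_{j+1}$. By (b) and \eqref{e:calm},
\[
|G_{t,i}|\ge F_{[1,t]}\ge0.98r_j-6\Lambda\ge0.9r_j,
\]
so (T1) holds. Next,
\[
|u_{t,i}-u^*|^2=\frac{2(|G_{t,i}|-F_{[1,t]})}{|G_{t,i}|}\le\frac{7\Lambda}{r_j}.
\]
With \eqref{e:dir}, this gives $|\hat u_{t,i}-u^*|\le3\sqrt{\Lambda/r_j}$, and (T2) follows.

For (T3), take $J=(t_j,t]$ and $z=\hat u_{t_j,i}$, and write $G_{J,i}=F_Ju^*+G^\perp$. We have $|G_{J,i}|\le6r_j$ by (b), and therefore $|G^\perp|^2\le36\Lambda r_j$ by \eqref{e:calm}. Hence
\[
\ip{G_{J,i}}{u^*-z}\le3r_j|u^*-z|^2+|G^\perp|\,|u^*-z|\le45\Lambda .
\]
The early phases together contribute at most $300\Lambda$ to $F_{[1,t]}-P_{t,i}$. So $P_{t,0}-P_{t,i}\le O(L\Lambda)$ by \eqref{e:calm}, and (T3) holds for large $A_1$.
\end{proof}

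\subsection{The final regret bound}

\begin{proof}[Proof of Theorem \ref{t:obl}]
Condition on the monitor's randomness, including all the choices in line 3. The monitor never uses the pool's observations. So the phases, the hints, the $b_t$ and the rewards $\phi_t=2\chi_tf_t$ are now fixed. With high probability, Propositions \ref{p:fall} and \ref{p:valid} hold. By Azuma's inequality, we may also assume that on every interval the sums of $\phi_t$ and $f_t$ differ by $O(\rho)$, both along $(b_t)$ and at the best point of each group for that interval. The complementary event contributes $O(1)$ to the regret.

Within a phase, \eqref{e:hints} holds with $\beta=O(L\rho)$. This follows from (a), (c) and the triangle inequality. After retirement a hint drops by $1$ per round, while every reward is at least $-1$.

Put $H_t=\max_ih_{t,i}-C_t$, and let $D_j$ be its increment over phase $j$. At the end of the phase, $H_t\le3r_j+O(L\rho)$ by (a)--(c), because $h_{t,i}-C_t$ cannot increase for a retired group. At the start, $H_t\ge-r_j-O(L\rho)$. In an early phase this follows from (c), and in a late phase from $P_{t,0}\ge-\Lambda$. Hence $p_jD_j\le O(L\rho)$.

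Recomputing the hints between phases changes $H_t$ by $O(L\rho)$. Indeed, after a late phase no hint changes, by (T1). After an early phase no group is retired, and (b) and (c) apply. By (d), we conclude that $\sum_jD_j\ge V-\tO(\rho)$.

The proposal is played with probability $\omega_j=1-2\gamma-2p_j$, and the points in line 5 have mean zero. Since $a_t$ and the phase are determined before line 3,
\[
\E\sum_t\ip{g_t}{x_t}=\E\Big[\sum_j\omega_j\sum_{t\in\text{phase }j}\big(\phi_t(a_t)-c_t\big)+\gamma P_{T,0}+\frac\gamma k\sum_{i\ge1}P_{T,i}\Big].
\]
By Proposition \ref{p:pool}, the double sum has conditional expectation at least
\[
\sum_j\omega_jD_j-\tO(\rho+m\sqrt T)\ge(1-2\gamma)V-\tO(\rho+m\sqrt T).
\]
Before retirement, $P_{t,0}-P_{t,i}\le O(L\Lambda)$, by (b) in early phases and by (T3) in late ones. The retiring round changes this difference by at most $2$, and afterwards it is constant. So every $P_{T,i}$ is at least $V-O(L\Lambda)$. Since $\gamma\Lambda=\rho/8$, the regret is $\tO(\rho+m\sqrt T)$.

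For the second bound, put $\gamma=(km/T)^{1/5}$, which we may assume is at most $1/2$. Draw $q=O(L/\gamma^2)$ uniform vectors $w_l\in\{\pm m^{-1/2}\}^m$. By the Johnson--Lindenstrauss lemma for random signs \cite{Ach}, with high probability each of the fixed vectors $G_{t,i}$ satisfies
\[
\Big|\Big(\frac mq\sum_l\ip{G_{t,i}}{w_l}^2\Big)^{1/2}-|G_{t,i}|\Big|\le\gamma T .
\]
Use a single phase and no fallback. With probability $\gamma$, the monitor plays a uniform $\pm w_l$ in a uniform group. Importance weighting estimates every $\ip{G_{t,i}}{w_l}$ within $O(L(\sqrt{Tkq/\gamma}+kq/\gamma))$. Substituting these estimates in the displayed norm adds at most $\sqrt m$ times this error, so $|G_{t,i}|$ is estimated within $\tO(\gamma T)$. Take the hints to be these estimates plus $C_t$, which the pool does not need to know. Proposition \ref{p:pool} applies with $\beta=\tO(\gamma T)$, and the monitor's rounds cost at most $2\gamma T$.
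\end{proof}

\section{A lower bound for adaptive adversaries}\label{sec:lower}

An adaptive adversary can subtract from its signal whatever the player has learned about it, much as the insider does in Kyle's model of trading \cite{Kyle}. The player then cannot tell which group carries the signal.

\begin{theorem}\label{t:ad}
$R_T^{\ad}(\B_{k,m})=\Omega\big(\sigma\min\{T,m\sqrt{kT}\}\big)$.
\end{theorem}
\begin{proof}
Put $s_0=16T/k$ and $\alpha^2=\frac1{16}\min\{m/s_0,1/m\}$. Draw a uniform group $i$ and $z\sim N(0,I_m)$. Let $X$ be the point $z/|z|$ of group $i$. In Proposition \ref{p:gauss}, use
\[
\ell_t(x)=\alpha\ip{z-\hat z_t}{x^i},
\]
where $\hat z_t$ is the conditional mean of $z$ given $i$ and the earlier actions and observations. The subtracted terms are known under this conditioning. So the conditional law of $z$ is Gaussian, with covariance
\[
\Gamma_t=\Big(I+\alpha^2\sum_{s<t}x_s^i(x_s^i)^\top\Big)^{-1}\preceq I .
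\]
This gives the tail condition on $\ell_t$. The player's expected reward is $0$.

Let $S_i=\sum_t|x_t^i|^2$. Let $\mathbb P_i$ be the law of the play given $i$, and $\mathbb P_0$ its law under pure noise. Since $\sum_iS_i\le T$, the average of $\mathbb P_0(S_i>s_0)$ over $i$ is at most $1/16$.

Under $\mathbb P_i$, the next observation has conditional law $N(0,\sigma^2(1+v))$ with $0\le v\le\alpha^2|x_t^i|^2$. Its relative entropy from $N(0,\sigma^2)$ is at most $v^2/4$. Stop just after the action that first takes the running sum of $S_i$ above $s_0$, before its reward is seen. The relative entropy of the stopped play is at most $\alpha^4s_0/4\le2^{-10}$. By Pinsker's inequality, $\mathbb P_i(S_i>s_0)\le\mathbb P_0(S_i>s_0)+1/32$. Therefore
\[
\E|\hat z_t|^2=\E\tr(I-\Gamma_t)\le\E\min\{m,\alpha^2S_i\}\le\frac m{16}+\frac{3m}{32}\le\frac m4 .
\]
In each round, $X$ earns in expectation at least $\sigma\alpha(\E|z|-\E|\hat z_t|)\ge\sigma\alpha\sqrt m\,(\sqrt{2/\pi}-1/2)$. Sum over $t$ and apply Proposition \ref{p:gauss}.
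\end{proof}

\section{A bound for every convex body}\label{sec:general}

\begin{theorem}\label{t:general}
Let $\K\subset\reals^n$ be a convex body. If $R_T^{\iid}(\K)\le\epsilon T$ with $\epsilon<\sigma/4$, then for every horizon $T'$,
\begin{equation}\label{e:twohor}
R_{T'}^{\ad}(\K)\le\frac{\epsilon T'}2+\tO\Big(\sqrt{\epsilon n\sqrt T\;T'}\Big).
\end{equation}
Moreover, for every $\K$ and every $T$,
\begin{equation}\label{e:mean}
R_T^{\ad}(\K)=\tO\Big(\sqrt{n\sqrt T\cdot R_T^{\iid}(\K)}\Big).
\end{equation}
\end{theorem}

The proof compresses the unknown comparator at several resolutions. If what remains after an optimal compression were hard to explore, it would yield a hard i.i.d.\ instance. We use the information ratio \cite{RV} together with minimax duality \cite{BDKP}. Compression and chaining appear in this setting in \cite{DV,GROS}, and the Gaussian channel below is that of stochastic localization \cite{El}.

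\subsection{Two bounds for i.i.d.\ rewards.}

\begin{Prop}\label{p:iid}
\begin{enumerate}
\item[(a)] $R_T^{\iid}(\K)\ge\frac\sigma8\min\{T,\sqrt{nT}\}$.
\item[(b)] Let $v:\K\to\reals^l$ and $\psi:\K\to\reals$ be affine, with $|v|^2\le\psi\le\sqrt T$ on $\K$. For $z\sim N(0,I_l)$, put
\[
\kappa=\E\max_{x\in\K}\big[\ip z{v(x)}-\psi(x)\big].
\]
Then $R_T^{\iid}(\K)\ge\frac\sigma2\sqrt T\min\{\kappa,\sqrt T\}$.
\end{enumerate}
\end{Prop}
\begin{proof}
(a) Choose coordinates with $\mu_0=0$ and $\Sigma_0=I$ in Proposition \ref{p:kw}. Then $X\sim\pi_0$ has $|X|^2=n$ almost surely. In Proposition \ref{p:gauss}, use $\ell(x)=\alpha\ip Xx/n$ with $\alpha=\frac12\min\{1,\sqrt{n/T}\}$. Under pure noise, $\ip X{x_t}/n\in[-1,1]$ has mean $0$ and second moment at most $1/n$. So the joint law of $X$ and the play under pure noise has relative entropy at most $T\alpha^2/(2n)\le1/8$ from the true law. Pinsker's inequality gives $\E\ip X{x_t}/n\le1/2$, and the regret is at least $\sigma\alpha T/2$.

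(b) Multiplying $v$ and $\psi$ by a common factor at most $1$, we may assume $\kappa\le\sqrt T$. Use $\ell=(\ip zv-\psi)/\sqrt T$, and let $X$ maximize $\ell$. The functions $\max_x\ip{\pm z}{v(x)}$ have mean at most $2\sqrt T$ and are $T^{1/4}$-Lipschitz in $z$. Gaussian concentration gives the tail condition of Proposition \ref{p:gauss}.

Let $N=\E\sum_t|v(x_t)|^2$. The posterior covariance of $z$ before round $t$ is $(I+T^{-1}\sum_{s<t}v(x_s)v(x_s)^\top)^{-1}$. So its posterior mean satisfies $\E|\hat z_t|^2\le N/T$. By Cauchy--Schwarz,
\[
\E\sum_t\ip z{v(x_t)}=\E\sum_t\ip{\hat z_t}{v(x_t)}\le N\le\E\sum_t\psi(x_t).
\]
In expectation the player earns at most $0$, while $X$ earns $\sigma\sqrt T\kappa$.
\end{proof}

\subsection{A bound dependent on compression.}

Assume the hypothesis of \eqref{e:twohor}. It implies $\epsilon\ge1/T$. By John's theorem and a net argument, after a translation there is a polytope $\K'$ with $e^{O(nL)}$ vertices such that $(1-\epsilon/16)\K\subseteq\K'\subseteq\K$. In either inclusion, playing in the smaller set costs at most $\epsilon/8$ per round. Hence
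\[
R_T^{\iid}(\K')\le2\epsilon T,\qquad R_{T'}^{\ad}(\K)\le R_{T'}^{\ad}(\K')+\epsilon T'/8 .
\]
From now on $\K$ denotes this polytope, and $\mathcal A$ its vertex set. Put $r=\epsilon\sqrt T/8$. Proposition \ref{p:iid} gives $r=\widetilde\Omega(1)$. It also gives, for every pair $(v,\psi)$ as in part (b),
\begin{equation}\label{e:kappa}
\kappa\le32r/\sigma .
\end{equation}

Set $H=1+\ln n$, $J=\lceil\log_2n\rceil+1$, $\lambda_j=2^{J-j}$ and $S_*=\epsilon\Sigma_0/(64n^2H^2)$. Let $X$ have law $p$ on $\mathcal A$. A \emph{code} is a sequence $Z_1,\ldots,Z_J$ of random variables generated from $X$ with fresh randomness, in which each $Z_j$ determines $Z_{j-1}$. Write $S_j=\Cov(X-\E[X\mid Z_j])$, and let $I(\cdot\,;\cdot)$ denote mutual information. Define
\[
\Psi(p)=\inf_{\text{codes}}\ \sum_{j=1}^J\Big[\lambda_jI(X;Z_j)+\ln\det(S_j+S_*)\Big].
\]
We have $0\preceq S_j\preceq n\Sigma_0$, and the trivial code is allowed. So all values of $\Psi$ lie in one interval of length $O(nL^2)$.

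Let $\Pi(p)$ be the convex set of distributions on $\mathcal A$ whose mean lies in $(1-\epsilon/8)\E X+(\epsilon/8)\K$. Write $\Sigma_\pi$ for the covariance of $\pi$.

\begin{Prop}\label{p:design}
Suppose a code is within $1/8$ of the infimum in $\Psi(p)$. Then for every $j$ there is $\pi\in\Pi(p)$ with $\Sigma_\pi$ invertible and $\tr(\Sigma_\pi^{-1}S_j)=\tO(\lambda_jr)$.
\end{Prop}
\begin{proof}
Write $Z=Z_j$, $\lambda=\lambda_j$ and $S=S_j+S_*$. Let $\pi$ minimize $\tr(\Sigma_\pi^{-1}S)$ over $\Pi(p)$. Let $\mu$ be its mean and $D$ the minimum value, which is finite. We may assume $D\ge1$. Choose coordinates in which $\Sigma_\pi=I$ and $S$ is diagonal, with entries $s_1\ge\cdots\ge s_n$. Since $\sum_is_i=D$, there is an $l$ with $ls_l\ge D/H$. Let $P$ be the projection onto the first $l$ coordinates.

\emph{Optimality of the distribution.} Put $Q(x)=\sum_is_i(x_i-\mu_i)^2$. Differentiating the objective from $\pi$ towards $\pi'$ gives
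\begin{equation}\label{e:first}
\E_{\pi'}Q\le D\qquad\text{for all }\pi'\in\Pi(p).
\end{equation}
By linear programming duality, there is an affine $\psi_0$ with $\psi_0\ge Q$ on $\mathcal A$ and $\psi_0\le D$ on $(1-\epsilon/8)\E X+(\epsilon/8)\K$. By convexity, $\psi_0\ge Q\ge0$ on all of $\K$. It follows that
\begin{equation}\label{e:psi}
s_l|P(x-\mu)|^2\le\psi_0(x)\le8D/\epsilon\quad\text{on }\K,\qquad\E\psi_0(X)\le D .
\end{equation}
Taking $\pi'=(1-\epsilon/8)p+(\epsilon/8)\pi_0$ in \eqref{e:first} gives $\sum_is_i(\Sigma_0)_{ii}\le8D/\epsilon$. Since $s_l\ge D/(nH)$, this implies $\sum_{i\le l}(S_*)_{ii}/s_i\le1/8$. So the vector $\zeta=PS^{-1/2}(X-\E[X\mid Z])$ satisfies
\[
l-1/8\le\E|\zeta|^2\le l .
\]

\emph{Optimality of the code.} Let $Y_u=u\zeta+B_u$ for $0\le u\le\tau=1/(4\lambda)$, where $B$ is an independent Brownian motion in $\reals^l$. The Gaussian channel bound gives $I(X;Y\mid Z)\le\tau l/2$.

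Append $Y$ to each of $Z_j,\ldots,Z_J$. Since $Y$ is generated from $(X,Z)$, each mutual information increases by at most $I(X;Y\mid Z)$. The weights of these terms sum to at most $2\lambda$. No residual covariance increases, and $S_j$ decreases by $U=\Cov(\E[X\mid Z,Y]-\E[X\mid Z])$. Near-optimality of the code gives
\[
\tr(S^{-1}U)\le\ln\det S-\ln\det(S-U)\le\lambda\tau l+1/8=l/4+1/8 .
\]
Let $\hat\zeta_u$ be the conditional mean of $\zeta$ given $Z$ and the path of $Y$ up to time $u$. Then $\E|\hat\zeta_u|^2\le\tr(S^{-1}U)$, and hence $\E|\zeta-\hat\zeta_u|^2\ge l/2$.

\emph{A hard i.i.d.\ instance.} The innovation theorem \cite[Chapter 7]{LS} says that, conditionally on $Z$, the process $Y_u-\int_0^u\hat\zeta_s\,ds$ is a standard Brownian motion. Therefore
\[
z=\tau^{-1/2}\Big(B_\tau+\int_0^\tau(\zeta-\hat\zeta_u)\,du\Big)
\]
is standard normal and independent of $Z$. Consequently,
\[
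\E\ip z{P(X-\mu)}=\sum_{i\le l}\sqrt{s_i}\,\E z_i\zeta_i
=\sum_{i\le l}\sqrt{\frac{s_i}\tau}\int_0^\tau\E(\zeta_i-\hat\zeta_{u,i})^2\,du
\ge\frac{l\sqrt{s_l}}{4\sqrt\lambda}.
\]
Take $v(x)=\sqrt{rs_l/D}\,P(x-\mu)$ and $\psi=(r/D)\psi_0$. By \eqref{e:psi}, $|v|^2\le\psi\le\sqrt T$. Evaluating the maximum in $\kappa$ at $X$ and using \eqref{e:kappa},
\[
\frac1{4H}\sqrt{\frac{rD}\lambda}-r\le\kappa\le\frac{32r}\sigma .
\]
Thus $D=O(H^2\sigma^{-2}\lambda r)$.
\end{proof}

\subsection{The final comparison}

\begin{proof}[Proof of Theorem \ref{t:general}]
Let the player use only vertices, and randomly round each observation to $y_t\in\{\pm1\}$ with the same mean. The admissible rewards form a polytope. Replacing a reward by a random vertex of this polytope with the same mean changes neither the law of the actions and rounded observations nor the expected regret. We may also let the adversary see the $y_t$. The game is then finite. By the minimax theorem, it suffices to bound the regret against a known mixed strategy of the adversary, which includes the choice of a comparator $X\in\mathcal A$.

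Fix a round and condition on the player's history. Let $p$ be the law of $X$. Choose a code within $1/(8T')$ of the infimum in $\Psi(p)$. Let $Z_0$ be constant, $Z_{J+1}=(Z_J,X)$ and $X_j=\E[X\mid Z_j]$. Draw $x_t$ from the uniform mixture of $p$ and the $J$ distributions of Proposition \ref{p:design}. This mixture lies in $\Pi(p)$, and its covariance $\Sigma$ dominates the average of their covariances. Put $S_0=\Cov X$ and $\lambda_{J+1}=1$. Since $\lambda_1\ge n$ and $\lambda_{j-1}\le2\lambda_j$,
\begin{equation}\label{e:trace}
\tr(\Sigma^{-1}S_{j-1})=\tO(\lambda_jr)\qquad(1\le j\le J+1).
\end{equation}

Let $O_t=(x_t,y_t)$ and $d_j=\E[g_t\mid Z_j]-\E g_t$. The action is independent of $f_t$, $X$ and the code. Pinsker's inequality therefore gives $\E\,d_j^\top\Sigma d_j\le2I(Z_j;O_t)$. Also $\Cov(X_j-X_{j-1})\preceq S_{j-1}$. By Cauchy--Schwarz and \eqref{e:trace}, the expected regret of the round is at most
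\[
\frac\epsilon4+\E\ip{g_t}{X-\E X}
=\frac\epsilon4+\sum_{j=1}^{J+1}\E\ip{d_j}{X_j-X_{j-1}}
\le\frac\epsilon4+\tO\big(\sqrt{r\,\mathcal I_t}\big),
\qquad\mathcal I_t=\sum_{j=1}^{J+1}\lambda_jI(Z_j;O_t).
\]

The same way of generating a code from $X$ is available under the posterior $p'$ given $O_t$. The code and $O_t$ are independent given $X$, so
\[
I(X;Z_j\mid O_t)=I(X;Z_j)-I(Z_j;O_t).
\]
The residual covariances do not increase on average, and $\ln\det$ is concave and monotone. Hence
\[
\sum_{j\le J}\lambda_jI(Z_j;O_t)\le\Psi(p)-\E\Psi(p')+\frac1{8T'} .
\]
The last term of $\mathcal I_t$ equals $I(X;O_t)$. Its expected sum over all rounds is at most $\ln|\mathcal A|$. Telescoping gives $\E\sum_t\mathcal I_t=\tO(n)$. By Cauchy--Schwarz, the total regret is at most $\epsilon T'/4+\tO(\sqrt{rnT'})$. Adding the cost $\epsilon T'/8$ of passing to the polytope proves \eqref{e:twohor}.

For \eqref{e:mean}, put $\epsilon=R_T^{\iid}/T$. If $\epsilon<\sigma/4$, take $T'=T$ in \eqref{e:twohor} and absorb $R_T^{\iid}/2\le R_T^{\ad}/2$ on the left. Otherwise $T=\tO(R_T^{\iid})$. Then multiply the bound $R_T^{\ad}\le2T$ by the bound $R_T^{\ad}=\tO(n\sqrt T)$ of Proposition \ref{p:bck}.
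\end{proof}

\begin{Cor}
There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] On $\B_{k,m}$ with $k\le\sqrt m$ and $T\ge km^2$, both $R_T^{\iid}$ and $R_T^{\obl}$ are $\widetilde\Theta(m\sqrt T)$, whereas $R_T^{\ad}=\widetilde\Theta(m\sqrt{kT})$.
\item[(b)] On every convex body, $R_T^{\ad}\le\tO(n^{1/4})R_T^{\iid}$. For $\epsilon\le c/\ln(3n)$,
\[
T_\epsilon^{\ad}\le\sqrt n\;T_\epsilon^{\iid}\cdot\mathrm{polylog}(n/\epsilon).
\]
\item[(c)] On $\B_{m,m}$ with $n=m^2$ and $\epsilon=c/\ln(3n)$, we have $T_\epsilon^{\obl}\le n\,\mathrm{polylog}(3n)$ and $T_\epsilon^{\ad}\ge n^{3/2}$.
\end{enumerate}
\end{Cor}
\begin{proof}
(a) Theorem \ref{t:obl} bounds $R_T^{\obl}$ from above, and Theorem \ref{t:ad} bounds $R_T^{\ad}$ from below. Substituting each in \eqref{e:mean} gives the two remaining bounds.

(b) For $T\ge n$, the first claim follows from \eqref{e:mean} and Proposition \ref{p:iid}(a). For $T<n$, that proposition gives $R_T^{\iid}=\widetilde\Omega(T)$. For the second claim, take $T=T_\epsilon^{\iid}$. By Proposition \ref{p:bck}, $L=O(\ln(3n/\epsilon))$, so $\epsilon<\sigma/8$ when $c$ is small. Proposition \ref{p:iid}(a) then gives $\sqrt n/\epsilon\le8\sqrt T/\sigma$. By \eqref{e:twohor}, $T_\epsilon^{\ad}=\tO(n\sqrt T/\epsilon)=\tO(\sqrt n\,T)$.

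(c) The second bound of Theorem \ref{t:obl} gives average regret $\tO((n/T)^{1/5})$ for $T\ge n$. For every $T\le n^{3/2}$, Theorem \ref{t:ad} gives average regret $\Omega(1/\sqrt{\ln(3n)})$, which exceeds $\epsilon$ when $c$ is small.
\end{proof}

\paragraph{Remark.}
The ratio of learning times is thus determined up to logarithms. For the ratio $R_T^{\ad}/R_T^{\obl}$ at a common, polynomially bounded horizon, we have shown that the largest exponent of $n$ lies between $1/6$ and $1/4$; its value is open. It is also open whether $R_T^{\obl}$ and $R_T^{\iid}$ agree up to logarithms on every convex body. Algorithm \ref{alg:main} uses an exponentially large net, and we make no claim about its running time.

\end{document}
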